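# Density estimation in Sobolev spaces from biased data with unknown switching points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density on $[0,1]$ is bounded away from zero and lies in a ball of the Sobolev space $W_r^N$, $N>1/r$. It is sampled through a bias function that takes $m\ge2$ known positive values and switches between them at no more than $K$ unknown points. We determine the minimax $L_p$ risk, $1\le p<\infty$, as a function of $K$ and the sample size $n$, provided that the smallest ratio of consecutive values occurs only once (always true for $m=2$). The bounds match up to constants if $r>p/(2N+1)$, and up to a power of $\ln n$ otherwise. Without the ratio condition, and even if the values are only known to lie in a fixed compact interval of $(0,\infty)$, uniformly consistent estimation is possible if and only if $K=o(n^{(2m-1)/(2m-2)})$.

**MSC:** 62G07; 62G20; 62C20

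**Keywords:** biased data; unknown bias function; Sobolev spaces; minimax lower bound; moment matching

## 1 Introduction

Many sampling devices record a value with a probability that depends on the value itself. The recorded data $Y_1,\dots,Y_n$ are then i.i.d. with density
$$f^Y(x)=\frac{g(x)f(x)}{\mu},\qquad \mu=\int gf,\tag{1.1}$$
and one wants to recover $f$. The bias function $g$ is usually taken as known. Here we know which values $g$ can take, but not where it takes them. An example is a counter that records event times and flips between two calibrated efficiencies, with no record of the flips.

The case of known $g$ has a long history. In 1982, Vardi [1] studied maximum likelihood, and in 1991 Jones [2] studied kernel estimators. Efromovich [3] found sharp $L_2$ constants in 2004, and Chesneau [4] treated $L_p$ risk over Besov balls in 2010. In 2013, Wang, Wang and Zhou [5] considered balls of $W_r^N$ with $r<p$. Put
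$$\sigma=N-\frac1r,\qquad N'=\sigma+\frac1p,\qquad \alpha=\min\Big\{\frac N{2N+1},\frac{N'}{2\sigma+1}\Big\}.$$
They showed that hard thresholding attains $n^{-\alpha}$ up to logarithms, as for direct data [6]. Their $g$ need only be bounded above and away from zero, so it may jump arbitrarily often. However, their estimator uses every $g(Y_i)$.

Work on unknown $g$ has relied on other information. Sun and Woodroofe [7] assumed a parametric $f$, Lloyd and Jones [8] used two samples from a finite population, and Sun and Wang [9] assumed a parametric $g$. Related problems are the separation of a smooth function from a step function in regression [10] and the estimation of a Gaussian background level among shifted observations [11]. We know of no published minimax result for the model considered here.

We ask how far the rates of [5] extend when $g$ takes $m$ values and has at most $K$ jumps at unknown points. Let
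$$\zeta=\frac{K^{m-1}}{n^m},\qquad \eta=\frac{K^{2m-2}}{n^{2m-1}},\qquad
\Phi=\max\Big\{n^{-\alpha},\ \zeta^{\frac{N}{(m+1)N+1}},\ \eta^{\frac1{2m}},\ \eta^{\frac{N'}{2m\sigma+2m-1}}\Big\}.\tag{1.2}$$
For densities bounded away from zero and known values whose smallest consecutive ratio occurs once, the minimax risk has order $\min\{1,\Phi\}$, up to a power of $\ln n$ if $r\le p/(2N+1)$. For instance, with two values and $L_1$ loss the order is
$$\begin{cases}n^{-\frac N{2N+1}},&K\le n^{\frac{N+1}{2N+1}},\\ (K/n^2)^{\frac N{3N+1}},&n^{\frac{N+1}{2N+1}}\le K\le n^{\frac{N+3}{2N+2}},\\ (K^2/n^3)^{1/4},&n^{\frac{N+3}{2N+2}}\le K\le n^{3/2}.\end{cases}$$
In particular, $f$ can be recovered when there are far more unknown jumps than observations.

Several ingredients come from earlier work. An $m$-atomic law is determined by $2m-1$ moments; see [12] for quantitative versions and [13] for grouped samples. Estimators of integrals of powers of a density were developed in [14, 15]. We also use moment matching for lower bounds, as in [16], and minimum distance selection, as in [17].

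## 2 Preliminaries

### 2.1 Sobolev space and bias functions

Fix an integer $N\ge1$, numbers $1\le r,p<\infty$ with $N>1/r$, and constants $L>0$ and $0<f_{\min}<1$. Let
$$\mathcal F=\{f\in W_r^N[0,1]:\ f\text{ is a density},\ f\ge f_{\min},\ \|f^{(N)}\|_r\le L\}.$$
Fix $\Gamma=\{\gamma_1<\dots<\gamma_m\}\subset(0,\infty)$ with $m\ge2$, and let $\ell_1,\dots,\ell_m$ be the Lagrange basis polynomials for these nodes. For an integer $K\ge1$, let $\mathcal G_K$ be the set of step functions $[0,1]\to\Gamma$ with at most $K$ jumps. The jumps may be arbitrarily close together. Define
$$R_p(n,K)=\inf_{\hat f}\ \sup_{f\in\mathcal F,\ g\in\mathcal G_K}E\|\hat f-f\|_p.$$
Constants, including those in $\lesssim$, $\gtrsim$ and $\sim$, may depend on the fixed parameters but never on $n$ or $K$.

**Remark** A positivity assumption is needed. If $f_1,f_2$ are smooth densities supported on disjoint intervals, then $(f_1+f_2)/2$ with a one-jump bias and $(\gamma_1f_1+\gamma_2f_2)/(\gamma_1+\gamma_2)$ with a constant bias give the same $f^Y$.

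For $f\in\mathcal F$ and $g\in\mathcal G_K$, write
$$\theta=f/\mu,\qquad \lambda=f^Y=\theta g,$$
and call $(\theta,g)$ *admissible*. Then $f=\theta/\int\theta$, and $\theta$ lies in $\Theta=\{f/z:f\in\mathcal F,\ \gamma_1\le z\le\gamma_m\}$.

If $P$ is the Taylor polynomial of degree $N-1$ of $w\in W_r^N$ at an endpoint of an interval $I$, then
$$\sup_I|w-P|\le|I|^\sigma\|w^{(N)}\|_{L_r(I)}.\tag{2.1}$$
By (2.1) and the equivalence of norms on polynomials, $\Theta$ is bounded in $W_r^N$. Its members are therefore equicontinuous and uniformly bounded above, and they are uniformly bounded away from zero. The variation measure $V(\lambda;\cdot)$ has total mass $\lesssim K$.

On bounded subsets of $W_r^N$, the same two facts give $\|w\|_\infty\lesssim h^\sigma+h^{-1/p}\|w\|_p$ for $0<h\le1$. Hence
$$\|w\|_\infty\lesssim\|w\|_p^{\sigma/N'}.\tag{2.2}$$

**Lemma 2.1** *Let $\theta,\tilde\theta\in\Theta$, $\Lambda=\{\gamma_j/\gamma_i:1\le i,j\le m\}$, $D(x)=\operatorname{dist}(\tilde\theta(x)/\theta(x),\Lambda)$ and $d=\|D\|_p$.*

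(i) *We have $\|\theta/\int\theta-\tilde\theta/\int\tilde\theta\|_p\lesssim d$ and $\|D\|_\infty\lesssim d^{\sigma/N'}$.*

(ii) *There is a polynomial $S(x,y)$ in $y$, of degree at most $2m-1$ and with measurable $O(1)$ coefficients, such that $S(x,\theta(x)\gamma_i)=0$ and $S(x,\tilde\theta(x)\gamma_i)=D(x)$ for all $i$ and $x$.*

*Proof* (i) Let $3c_0$ be the smallest gap in $\Lambda$. If $\|D\|_\infty>c_0$, equicontinuity gives $d\gtrsim1$ and both claims are trivial. Otherwise continuity gives a single $t\in\Lambda$ with $D=|\tilde\theta-t\theta|/\theta$ on $[0,1]$. The map $w\mapsto w/\int w$ is Lipschitz in $L_p$ on functions bounded above and away from zero, which gives the first claim. The second is (2.2) for $\tilde\theta-t\theta$.

(ii) Let $Q(x,y)=\prod_j(y-\theta(x)\gamma_j)$. Each factor of $Q(x,\tilde\theta\gamma_i)$ has modulus $\gtrsim D$, and all but at most one have modulus $\gtrsim1$. Take $S=0$ where $D=0$, and elsewhere
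$$S(x,y)=Q(x,y)\sum_i\frac{D(x)}{Q(x,\tilde\theta(x)\gamma_i)}\,\ell_i\big(y/\tilde\theta(x)\big).\qquad\square$$

### 2.2 Histograms

For a partition $\mathcal P$ of $[0,1]$ into intervals, let $\lambda_{\mathcal P}$ be the function of cell averages of $\lambda$. It is the expectation of the histogram on $\mathcal P$. For cells of equal length $\delta$ we write $\lambda_\delta$. On each cell $C$,
$$|\lambda-\lambda_{\mathcal P}|\le V(\lambda;C)\quad\text{a.e.}\tag{2.3}$$
The next two lemmas use only that $\lambda$ is a density with $\lambda\lesssim1$ and total variation $\lesssim K$.

**Lemma 2.2** *Let $H_1,\dots,H_k$, $k\le 2m-1$, be histograms of independent samples of size $\bar n$ from $\lambda$, on partitions $\mathcal P_1,\dots,\mathcal P_k$, each refining the next. Let $\delta_i(x)$ be the length of the cell of $\mathcal P_i$ containing $x$. Then*
$$\operatorname{Var}\Big(\int\phi\prod_{i=1}^kH_i\Big)\lesssim\frac1{\bar n}\int\phi^2\prod_{i=2}^k\Big(1+\frac1{\bar n\delta_i}\Big).$$

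*Proof* We have
$$EH_i(x)H_i(y)=\Big(1-\frac1{\bar n}\Big)\lambda_{\mathcal P_i}(x)\lambda_{\mathcal P_i}(y)+\frac{\lambda_{\mathcal P_i}(x)}{\bar n\delta_i(x)}\mathbf 1\{x,y\text{ share a cell of }\mathcal P_i\}.$$
Multiply over $i$, expand, and integrate against $\phi(x)\phi(y)$. The term using only first summands is at most the squared mean.

Consider the term using second summands for $i$ in a nonempty set $A$, and let $i_0=\min A$. In it, $x$ and $y$ share a cell $C$ of $\mathcal P_{i_0}$, and all $\delta_i$ with $i\in A$ are constant on $C$. Since $(\int_C|\phi|)^2\le|C|\int_C\phi^2$, the term is $\lesssim\bar n^{-1}\int\phi^2\prod_{i\in A\setminus\{i_0\}}(\bar n\delta_i)^{-1}$. □

**Lemma 2.3** *Let $F=\sum_{s=0}^{2m-1}\int c_s\lambda^s$, where the $c_s$ are known functions with $|c_s|\le\phi\in L_{2m}$. From $n\ge2m-1$ observations one can construct $\hat F$ with*
$$E|\hat F-F|\lesssim n^{-1/2}\|\phi\|_2+\eta^{1/(2m)}\|\phi\|_{2m}.$$

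*Proof* Replacing $\phi$ by $\phi+\|\phi\|_1$ and rescaling, we may assume $\phi>0$ and $\int\phi=1$. Put $\tau=\eta^{1/(2m)}\|\phi\|_{2m}$. If $\tau\ge1$, take $\hat F=0$.

Otherwise let $\mathcal P$ consist of $M=\lceil K/\tau\rceil\le2K/\tau$ intervals $C$ with $\int_C\phi=1/M$. Form histograms $H_1,\dots,H_{2m-1}$ on $\mathcal P$ from disjoint blocks of size $\lfloor n/(2m-1)\rfloor$. Put $\hat F=\sum_s\int c_sH_1\cdots H_s$. By (2.3), the bias is $\lesssim K/M\le\tau$.

In $\hat F$ we may replace $c_s$ by its cell averages, which are bounded by $\phi_{\mathcal P}=1/(M|C|)$. Lemma 2.2 and Jensen's inequality give
$$\operatorname{Var}\hat F\lesssim\frac1n\int\phi_{\mathcal P}^2\Big(1+\frac{M\phi_{\mathcal P}}n\Big)^{2m-2}\lesssim\frac{\|\phi\|_2^2}n+\frac{M^{2m-2}}{n^{2m-1}}\|\phi\|_{2m}^{2m}\lesssim\frac{\|\phi\|_2^2}n+\tau^2.\qquad\square$$

### 2.3 Auxiliary lemmas

**Lemma 2.4** *If $X$ is the median of $2u-1$ independent variables with mean $B$ and variance at most $s^2$, then $(E|X-B|^u)^{1/u}\le4s$.*

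*Proof* By Chebyshev's inequality, $P(|X-B|>2sz)\le\binom{2u-1}u(2z)^{-2u}\le z^{-2u}$. Integration gives $E|X-B|^u\le2(2s)^u$. □

**Lemma 2.5** *Let $Z,Z'$ take values in a fixed compact subset of $(0,\infty)$. Suppose that their moments agree up to order $k$, and that $|EZ^s-EZ'^s|\le aC^s$ for all $s$. For $0<z\le1$, the $\chi^2$ divergence between the mixtures $\mathrm{Poisson}(zZ)$ and $\mathrm{Poisson}(zZ')$ is $\lesssim a^2z^{k+1}$.*

*Proof* Let $p_j,p_j'$ be the two mass functions. Then $p_j\gtrsim(cz)^j/j!$ for a constant $c>0$. Expanding the exponential gives
$$|p_j-p_j'|\le\sum_{i:\,i+j>k}\frac{a(Cz)^{i+j}}{i!\,j!}\le\frac{ae^CC^j}{j!}z^{\max\{j,k+1\}}.$$
Sum $(p_j-p_j')^2/p_j$ over $j$, using $2\max\{j,k+1\}-j\ge k+1$. □

## 3 Main results

The estimator has two stages. The first half of the sample produces a list of boundedly many candidates for $\theta$, and the second half selects one. We assume that $\Phi<1$ and $n$ is large; otherwise $\hat f=1$ already has risk $\lesssim\min\{1,\Phi\}$.

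Fix $\varepsilon>0$. We distinguish two cases.

- **Case A:** $r>p/(2N+1)$, or $K\ge n^{\varepsilon+\sigma/(2\sigma+1)}$. Let $\beta>0$ be a small constant, specified in Lemma 3.1. Let $u>p$ be a fixed integer with $1/u<\beta N'/(1+\beta)$.
- **Case B:** all remaining cases. Let $\beta=0$ and $u=\lceil p+\ln n\rceil$.

Put $h_0=\Phi^{1/N'}$ and $h_*=h_0^{1+\beta}$. By (1.2),
$$n^{-1}\le h_0^{2\sigma+1},\qquad \eta\le h_0^{2m\sigma+2m-1}.\tag{3.1}$$
Let $\mathcal V$ consist of $1/h_*$ and the powers of two in $[1,1/h_*)$. For $v=h_*^{-\tau}\in\mathcal V$, where $0\le\tau\le1$, set
$$h_v=\Phi^{(1-\tau)/N}h_*^\tau,\qquad e_v=v^{1/r}h_v^N=\Phi^{1-\tau}h_*^{\sigma\tau}\le1.$$
Then
$$e_vv^{-1/p}=\Phi\,v^{-\beta N'/(1+\beta)}.\tag{3.2}$$
The *$v$-windows* are the dyadic subintervals of $[0,1]$ with length in $[h_v,2h_v)$. Let $\Delta_v$ and $\delta_v$ be the largest integer powers of two such that
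$$\Delta_v\le\min\Big\{h_v,\frac{c_1}{Kv}\Big\},\qquad \delta_v\le\min\Big\{h_v,\frac{c_1e_v}{Kv}\Big\}.\tag{3.3}$$
Here $c_1\in(0,1]$ is a small constant, specified in Lemma 3.2.

*First stage.* For a $v$-window $I$ with left endpoint $x_I$, consider the local moments
$$B(\lambda)=\frac1{|I|}\int_I\Big(\frac{x-x_I}{|I|}\Big)^k\lambda_{\delta_v}^s\,\lambda_{\Delta_v}^t\,dx,\qquad 0\le s\le m,\quad 0\le t<m,\quad 0\le k\le2mN.\tag{3.4}$$
Split the first half of the sample into $2u-1$ groups, each made of $2m-1$ blocks of a common size $\bar n\gtrsim n/u$. In each group, estimate (3.4) without bias by replacing its $s+t$ unknown factors with histograms from distinct blocks. Let $\hat B$ be the median over the groups.

For an admissible $(\tilde\theta,\tilde g)$ with $\tilde\lambda=\tilde\theta\tilde g$, define
$$Z_v(x;\tilde\lambda)=e_v^{-1}\max_{s,t,k}|\hat B-B(\tilde\lambda)|,\qquad \mathcal D(\tilde\lambda)=\sum_{v\in\mathcal V}e_vv^{\frac1u-\frac1p}\|Z_v(\cdot\,;\tilde\lambda)\|_u,$$
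where the moments are those of the $v$-window containing $x$.

Partition $\Theta$ into boundedly many sets $\Theta_j$ of small uniform diameter, so that
$$|\tilde\theta\gamma_i-\theta\gamma_{i'}|\gtrsim1\quad\text{for }i\ne i'\text{ and }\theta,\tilde\theta\in\Theta_j.\tag{3.5}$$
This is possible by the Arzelà–Ascoli theorem. Discard any $\Theta_j$ that contains no admissible $\theta$. Let $(\hat\theta_j,\hat g_j)$ minimize $\mathcal D$, to within $\Phi$, over admissible pairs with $\tilde\theta\in\Theta_j$. Since $\mathcal D$ is a continuous function of finitely many moments, this pair can be chosen measurably from a fixed countable set.

*Second stage.* Apply Lemma 2.1 to each ordered pair $(\hat\theta_i,\hat\theta_j)$ to obtain $D_{ij}$, $d_{ij}$ and $S_{ij}$. Call $(i,j)$ *active* if $d_{ij}\ge\Phi$. For an active pair put
$$\phi_{ij}=(D_{ij}/d_{ij})^{p-1},\qquad F_{ij}=\int\phi_{ij}(x)S_{ij}(x,\lambda(x))\,dx,$$
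with $\phi_{ij}=1$ if $p=1$. Estimate $F_{ij}$ from the second half of the sample by Lemma 2.3.

Let $\Sigma_i$ be the maximum of $|\hat F_{ij}|$ over active $(i,j)$ and of $|\hat F_{ji}-d_{ji}|$ over active $(j,i)$, an empty maximum being zero. The estimator is
$$\hat f=\hat\theta_{\hat\imath}\Big/\int\hat\theta_{\hat\imath},\qquad \hat\imath\in\arg\min_i\Sigma_i.\tag{3.6}$$

**Lemma 3.1** *If $\beta$ is small enough in Case A, then in both cases the true $\lambda$ satisfies $E\|Z_v(\cdot\,;\lambda)\|_u\lesssim u^{m-1/2}$ for all $v\in\mathcal V$.*

*Proof* We first show that
$$h_ve_v^2\ge n^{-1},\qquad h_ve_v^{m+1}\ge\zeta v^{m-1},\qquad h_ve_v^{m+1}\ge\eta v^{2m-2}.\tag{3.7}$$
The logarithms of both sides are affine in $\tau$, so it suffices to check $\tau=0$ and $\tau=1$. For $\tau=0$, use (1.2) and $m+1+1/N\le2m$. For $\tau=1$, the inequalities read
$$h_*^{2\sigma+1}\ge n^{-1},\qquad h_*^{(m+1)\sigma+m}\ge\zeta,\qquad h_*^{(m+1)\sigma+2m-1}\ge\eta.$$
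Since $\zeta=\sqrt{\eta/n}$, they follow from (3.1) when $\beta=0$.

In Case A, the first or the last term of (1.2) gives $h_0\ge n^{-z}$ for a constant $0<z<1/(2\sigma+1)$. Hence, for a constant $\varepsilon'>0$,
$$n^{-1}\le h_0^{2\sigma+1+\varepsilon'},\qquad \zeta\le h_0^{(m+1)\sigma+m+\varepsilon'/2},\qquad \eta\le h_0^{(m+1)\sigma+2m-1+(m-1)\sigma}.$$
Each exponent exceeds the required one, so the three inequalities hold for small $\beta>0$.

By (3.7), $nh_v\ge1$. By Lemma 2.2, (3.3) and $e_v\le1$, the estimate of (3.4) from one group has variance at most a constant times
$$\frac{u^{2m-1}}{nh_v}\Big(1+\frac{Kv}{ne_v}\Big)^{m-1}\Big(1+\frac{Kv}n\Big)^{m-1}\lesssim\frac{u^{2m-1}}{h_v}\Big(\frac1n+\frac{\zeta v^{m-1}+\eta v^{2m-2}}{e_v^{m-1}}\Big)\lesssim u^{2m-1}e_v^2.$$
Lemma 2.4, Fubini's theorem and Jensen's inequality complete the proof. □

For two admissible pairs $(\theta,g)$ and $(\tilde\theta,\tilde g)$, define the measure
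$$\omega(I)=c_2\Big(\int_I\big(|\theta^{(N)}|^r+|\tilde\theta^{(N)}|^r\big)+\frac{V(\lambda;I)+V(\tilde\lambda;I)}K\Big),$$
where the constant $c_2>0$ ensures that $\omega([0,1])\le1$ for all pairs. Call a $v$-window $I$ *good* if $\omega(I)\le v|I|$.

**Lemma 3.2** *If $c_1$ is small enough, $\theta,\tilde\theta\in\Theta_j$ and $I$ is a good $v$-window, then*
$$\sup_I|\theta-\tilde\theta|\lesssim e_v+\max_{s,t,k}|B(\lambda)-B(\tilde\lambda)|.$$

*Proof* We drop the index $v$ and write $\langle\cdot\rangle$ for the mean over $I$. The constants below do not depend on $c_1$. Let $P,\tilde P$ be the Taylor polynomials of $\theta,\tilde\theta$ on $I$. By (2.1), (2.3) and (3.3),
$$\sup_I\big(|\theta-P|+|\tilde\theta-\tilde P|\big)\lesssim e,\qquad \langle|\lambda-\lambda_\delta|+|\tilde\lambda-\tilde\lambda_\delta|\rangle\lesssim e,\qquad \langle|\tilde\lambda-\tilde\lambda_\Delta|\rangle\lesssim c_1.\tag{3.8}$$
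We may assume that $e$ is below a small constant, since otherwise the claim is trivial. Then (3.5) also holds on $I$ for $P,\tilde P$.

Put $d=\sup_I|P-\tilde P|\lesssim1$, and define
$$Q(x,y)=\prod_i(y-P(x)\gamma_i),\qquad \Psi(x,y)=Q(x,y)-\prod_i(y-\tilde P(x)\gamma_i).$$
The polynomial $\Psi$ has degree at most $m-1$ in $y$, and its coefficients are $O(d)$ on $I$. By the equivalence of norms on polynomials,
$$T(\lambda)=\langle Q(x,\lambda_\delta)\Psi(x,\lambda_\Delta)\rangle$$
is a linear combination of the moments (3.4) with $O(d)$ coefficients. Thus
$$|T(\tilde\lambda)-T(\lambda)|\lesssim d\max_{s,t,k}|B(\lambda)-B(\tilde\lambda)|.\tag{3.9}$$
Since $Q(x,Pg)=0$, (3.8) gives $|T(\lambda)|\lesssim ed$.

Let $q=Q(x,\tilde P\tilde g)=\Psi(x,\tilde P\tilde g)$. By (3.5), $|q|\sim|P-\tilde P|$, so $\langle q^2\rangle\gtrsim d^2$. Moreover,
$$T(\tilde\lambda)-\langle q^2\rangle=\big\langle(Q(x,\tilde\lambda_\delta)-q)\Psi(x,\tilde\lambda_\Delta)\big\rangle+\big\langle q\,(\Psi(x,\tilde\lambda_\Delta)-q)\big\rangle,$$
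which is $O(ed+c_1d^2)$ by (3.8). For small $c_1$ we get $T(\tilde\lambda)-T(\lambda)\ge cd^2-Ced$ with constants $c,C>0$. Compare this with (3.9), and use $\sup_I|\theta-\tilde\theta|\le d+O(e)$. □

**Lemma 3.3** *If the true $\theta$ lies in $\Theta_j$, then $E\|\hat\theta_j-\theta\|_p\lesssim\Phi$ in Case A, and $E\|\hat\theta_j-\theta\|_p\lesssim\Phi(\ln n)^{m+1/2}$ in Case B.*

*Proof* Take $(\tilde\theta,\tilde g)=(\hat\theta_j,\hat g_j)$. The $v$-windows that are not good have total length at most $1/v$. For $v=1/h_*$ every window is good, because $v|I|\ge1$.

Let $E_v$ be the set of $x$ for which $v$ is the smallest index whose window containing $x$ is good. These sets partition $[0,1]$, and $|E_v|\le2/v$. By Lemma 3.2, on $E_v$,
$$|\theta-\tilde\theta|\lesssim e_v\big(1+Z_v(\cdot\,;\lambda)+Z_v(\cdot\,;\tilde\lambda)\big).$$
Hölder's inequality and $\mathcal D(\tilde\lambda)\le\mathcal D(\lambda)+\Phi$ yield
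$$\|\theta-\tilde\theta\|_p\lesssim\sum_ve_vv^{-1/p}+\mathcal D(\lambda)+\Phi.$$
By Lemma 3.1 and (3.2), the expectation is
$$\lesssim u^{m-1/2}\,\Phi\sum_{v\in\mathcal V}v^{1/u-\beta N'/(1+\beta)}.$$
In Case A the sum is bounded. In Case B we have $v\le n$ by (3.1), so the sum has $O(\ln n)$ bounded terms. □

**Theorem 3.4** *For every $\Gamma$ with $m\ge2$ elements, all $1\le r,p<\infty$ with $N>1/r$, and all $n\ge2$, $K\ge1$,*
$$R_p(n,K)\lesssim\begin{cases}\min\{1,\Phi\}&\text{in Case A},\\ \min\{1,\Phi\}(\ln n)^{m+1/2}&\text{in Case B}.\end{cases}$$

*Proof* We bound the risk of (3.6). Condition on the first half of the sample and consider an active pair $(i,j)$. With $1/p+1/p'=1$, we have $\|\phi_{ij}\|_{p'}=1$ and $\int\phi_{ij}D_{ij}=d_{ij}$.

Lemma 2.1(i) and $d_{ij}\ge\Phi$ give $\|\phi_{ij}\|_\infty\lesssim h_0^{-1/p'}$. Treating $q\le p'$ and $q>p'$ separately, we obtain
$$\|\phi_{ij}\|_q\lesssim1+h_0^{1/q-1/p'}=1+\Phi\,h_0^{-(\sigma+1-1/q)}.$$
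Use this in Lemma 2.3 with $q=2$ and $q=2m$. By (3.1) and $\max\{n^{-1/2},\eta^{1/(2m)}\}\le\Phi$, we get $E|\hat F_{ij}-F_{ij}|\lesssim\Phi$. Let $\xi$ be the largest of these errors over the active pairs, or zero if there are none. There are boundedly many pairs, so $E\xi\lesssim\Phi$.

Let $\theta\in\Theta_i$, and put $\rho_0=\|\hat\theta_i-\theta\|_p$. For the true $g$, Lemma 2.1(ii) gives
$$S_{ij}(x,\hat\theta_ig)=0,\qquad S_{ji}(x,\hat\theta_ig)=D_{ji}.$$
Hence, by Hölder's inequality, $|F_{ij}|\lesssim\rho_0$ and $|F_{ji}-d_{ji}|\lesssim\rho_0$ whenever the respective pair is active. Therefore $\Sigma_i\lesssim\rho_0+\xi$.

If $(i,\hat\imath)$ is not active, then $d_{i\hat\imath}<\Phi$. If it is active, then
$$d_{i\hat\imath}\le|\hat F_{i\hat\imath}|+|\hat F_{i\hat\imath}-d_{i\hat\imath}|\le\Sigma_i+\Sigma_{\hat\imath}\le2\Sigma_i.$$
By Lemma 2.1(i), $\|\hat f-f\|_p\lesssim d_{i\hat\imath}+\rho_0\lesssim\Phi+\xi+\rho_0$. Take expectations and apply Lemma 3.3. □

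For consistency alone, the values of $g$ need not be known.

**Theorem 3.5** *Fix $0<g_1<g_2<\infty$. Let $\mathcal G_K^*$ consist of the step functions with at most $K$ jumps and at most $m$ values, all in $[g_1,g_2]$. If $K=o(n^{(2m-1)/(2m-2)})$, there are estimators with*
$$\sup_{f\in\mathcal F,\ g\in\mathcal G_K^*}E\|\hat f-f\|_\infty\to0.$$

*Proof* Estimate $\int x^k\lambda^s$, for $k\ge0$ and $1\le s\le2m-1$, by $\hat A_{sk}$ from Lemma 2.3 with $\phi=1$. Let $(\hat f,\tilde g)\in\mathcal F\times\mathcal G_K^*$, with associated $\tilde\theta$ and $\tilde\lambda$, minimize $\sum_{s,k}2^{-k}|\hat A_{sk}-\int x^k\tilde\lambda^s|$ to within $1/n$. Since $\eta\to0$, the quantity
$$\xi=\sum_{s,k}2^{-k}\Big|\int x^k(\lambda^s-\tilde\lambda^s)\Big|$$
satisfies $E\xi\to0$ uniformly. As $\mathcal F$ is uniformly bounded, it remains to show that $\xi\to0$ forces $\|\hat f-f\|_\infty\to0$, uniformly over both pairs.

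List the values of $g$ and $\tilde g$ as $\gamma_1,\dots,\gamma_m$ and $\tilde\gamma_1,\dots,\tilde\gamma_m$, with repetitions if needed. Put
$$Q=\prod_i(y-\theta\gamma_i),\qquad \tilde Q=\prod_i(y-\tilde\theta\tilde\gamma_i),\qquad D=\operatorname{dist}\big(\tilde\theta/\theta,\{\gamma_j/\tilde\gamma_i\}_{i,j}\big).$$
The polynomial $Q(Q-\tilde Q)$ has degree at most $2m-1$ in $y$. It vanishes at $y=\lambda(x)$ and is $\gtrsim D(x)^{2m}$ at $y=\tilde\lambda(x)$. Its coefficients range over a fixed relatively compact subset of $C[0,1]$. By the Weierstrass theorem, $\xi\to0$ therefore forces $\int D^{2m}\to0$. Equicontinuity then gives $\|D\|_\infty\to0$.

The range of $\tilde\theta/\theta$ is an interval covered by $m^2$ intervals of length $2\|D\|_\infty$. So the oscillation of $\hat f/f$ tends to zero. This ratio takes the value $1$, because both functions are continuous densities. □

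## 4 Optimality

We now turn to lower bounds. Let $\rho=\min_i\gamma_{i+1}/\gamma_i$, and let $i_0$ be an index attaining the minimum.

**Condition (U)** The index $i_0$ is unique.

This holds for every $\Gamma$ when $m=2$, and for Lebesgue-almost every $\Gamma$ in general.

**Theorem 4.1** *Let $m\ge2$, $1\le r,p<\infty$, $N>1/r$, $n\ge2$ and $K\ge1$. For every $\Gamma$,*
$$R_p(n,K)\gtrsim\min\{1,\sqrt\eta\}.$$
*If Condition (U) holds, then*
$$R_p(n,K)\gtrsim\min\{1,\Phi\}.$$

The proof rests on two ways of hiding a change of scale by changing the frequencies of the values of $g$.

**Lemma 4.2** *Let $a>0$ be small enough. In each case below there are $\Gamma$-valued variables $G,G'$ such that $G$ and $tG'$ have equal moments up to order $k$, and $|EG^s-E(tG')^s|\le aC^s$ for all $s$.*

(a) *$|t-1|\le a$ and $k=m-1$. The law of $G$ does not depend on $t$, and each variable equals $\gamma_1$ with probability $1-O(a)$.*

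(b) *$\rho(1-a)\le t\le\rho$ and $k=2m-2$. If (U) holds, then in addition $P(G\ne\gamma_{i_0+1})+P(G'\ne\gamma_{i_0})\lesssim a$.*

*Proof* (a) Choose $C_1$ such that $|\ell_i(\gamma_j/t)-\ell_i(\gamma_j)|\le C_1|t-1|$ for $|t-1|\le1/2$. Give $G$ the masses $\pi_j=C_1a$ at $\gamma_j$ for $j\ge2$, and the remaining mass $\pi_1$ at $\gamma_1$. Give $G'$ the masses
$$\pi_i'=\sum_j\pi_j\ell_i(\gamma_j/t).$$
Then $|\pi_i'-\pi_i|\le C_1a$, so $\pi_i'\ge0$ and the moment bound holds. Lagrange interpolation gives $\sum_i\pi_i'(t\gamma_i)^s=\sum_j\pi_j\gamma_j^s$ for $0\le s\le m-1$.

(b) For $t=\rho$, take $G=\gamma_{i_0+1}$ and $G'=\gamma_{i_0}$. For $t<\rho$, the points
$$\gamma_1<t\gamma_1<\gamma_2<t\gamma_2<\dots<\gamma_m<t\gamma_m$$
interlace. Call them $z_1,\dots,z_{2m}$ and put $w_i=1/\prod_{j\ne i}(z_i-z_j)$. The divided difference $\sum_iw_iz_i^s$ vanishes for $s\le2m-2$, and its modulus is at most $C^s$ for all $s$.

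The signs of the $w_i$ alternate, so $\sum_{i\text{ odd}}|w_i|=\sum_{i\text{ even}}|w_i|=:W$. Since $\gamma_{i_0+1}-t\gamma_{i_0}\lesssim a$, we have $W\gtrsim1/a$. Give $G$ the masses $|w_i|/W$ at the odd nodes, and $tG'$ the masses $|w_i|/W$ at the even nodes. The moment claims follow.

Under (U), every node other than $t\gamma_{i_0}$ and $\gamma_{i_0+1}$ is at distance $\gtrsim1$ from all other nodes. Its weight is $O(1)$, so its mass is $O(a)$. □

*Proof of Theorem 4.1* Let $0<h,a_0\le1$ and $a=ca_0$, where $c>0$ is a small constant.

*Step 1: the hypotheses.* We use two families $\theta_b$, $b\in\{0,1\}^M$, and put $f_b=\theta_b/\int\theta_b$.

In family (a), $M=1/h$ is an integer, $a_0\le h^N$ and $k=m-1$. Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\|\psi\|_\infty=1$, and let
$$\theta_b(x)=1+a\sum_{j=1}^Mb_j\psi(x/h-j+1).$$

In family (b), $M=1$, $a_0\le h^\sigma$ and $k=2m-2$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$, and let
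$$\theta_0=1,\qquad \theta_1(x)=\rho\big(1-a\psi(x/h)\big).$$

In both families, the *windows* are the intervals $[(j-1)h,jh)$, $1\le j\le M$. For small $c$, every $f_b$ lies in $\mathcal F$. With $|b-b'|$ denoting the Hamming distance,
$$\|f_b-f_{b'}\|_p\gtrsim a\,(h|b-b'|)^{1/p}.\tag{4.1}$$
For family (b), this holds because $\psi$ has positive $L_p(0,1)$ distance from the constants.

*Step 2: reduction to Poisson data.* Given $b$, draw $g$ from a prior and observe a Poisson process with intensity $C_0n\theta_bg$. Call the marginal law $\mathbb P_b$. Choose the constant $C_0$ so that, for every $b$ and $g$, there are at least $n$ points with probability at least $0.99$. On that event, $n$ of the points chosen at random form a sample from (1.1) with $f=f_b$.

Suppose that the following two properties hold:

1. each prior gives probability at least $0.99$ to $\mathcal G_K$;
2. $\mathrm{TV}(\mathbb P_b,\mathbb P_{b'})\le1/2$ whenever $|b-b'|=1$.

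Given $\hat f$, let $f_{\hat b}$ be a nearest member of the family, with $\hat b$ arbitrary if there are too few points. By Assouad's lemma [18, Theorem 2.12], property 2 implies that $E_b|\hat b-b|/M\ge1/4$ for some $b$. Too few points or too many jumps contribute at most $0.02$ to this expectation. By (4.1),
$$\|\hat f-f_b\|_p\ge\tfrac12\|f_{\hat b}-f_b\|_p\gtrsim a(Mh)^{1/p}\,|\hat b-b|/M.$$
Hence
$$R_p(n,K)\gtrsim a(Mh)^{1/p}.\tag{4.2}$$

*Step 3: the priors.* Let $T_0=K/(a_0M)$, and assume (U) for family (b). We show that both properties can be arranged whenever
$$nha_0^2\,\min\{1,nh/T_0\}^k\le1.\tag{4.3}$$
We use standard facts about the Hellinger distance $H$. We have $\mathrm{TV}^2\le H^2\le\chi^2$, and $H^2$ is subadditive over products. For Poisson processes with intensities $\nu$ and $\nu'$, $H^2\le\int(\sqrt\nu-\sqrt{\nu'})^2$.

Define the *background value* of $g$ to be $\gamma_1$ in family (a). In family (b), it is $\gamma_{i_0+1}$ for $b=0$ and $\gamma_{i_0}$ for $b=1$. Since $\rho\gamma_{i_0}=\gamma_{i_0+1}$, these two values give the same intensity outside the window.

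If $nha_0^2\le1$, let $g$ equal its background value everywhere. Neighboring hypotheses then have $H^2\lesssim nha^2\le c^2$, which suffices.

Otherwise (4.3) gives $T_0>nh>1$. Cut each window into $T=\lfloor T_0\rfloor\ge T_0/2$ equal cells. For a cell $C$ in window $j$, let $t_C$ be the value of $\theta_b$ at its midpoint when $b_j=1$. Take $G,G'$ from the corresponding part of Lemma 4.2 with $t=t_C$. Independently over the cells, let $g$ be constant on $C$, with the law of $G$ if $b_j=0$ and the law of $G'$ if $b_j=1$. Outside the windows, $g$ takes its background value.

The number of jumps is at most twice the number of cells on which $g$ differs from the background. Its expectation is $\lesssim aMT\le cK$. Markov's inequality gives property 1 for small $c$.

The processes on different windows are independent, so neighboring laws differ on one window only. On that window, under $b_j=1$, replace $\theta_b$ by the constants $t_C$. For each fixed $g$, this changes the law by
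$$H^2\lesssim nh(a/T)^2\lesssim a^2.$$
The mixture therefore changes by $O(c)$ in total variation.

After the replacement the cell counts are sufficient. They are independent and mixed Poisson, with means $C_0(nh/T)G$ under one hypothesis and $C_0(nh/T)t_CG'$ under the other. Apply Lemma 2.5 with $z=nh/(2T)\le1$. By (4.3),
$$H^2\lesssim Ta^2(nh/T)^{k+1}\lesssim nha^2(nh/T_0)^k\le c^2.$$
This proves property 2 for small $c$.

*Step 4: the parameters.* In family (a), take $a_0=h^N$. Then (4.3) holds if $h^{2N+1}\le1/n$ or $h^{(m+1)N+1}\le\zeta$. Taking the largest such $h\le1$ with $1/h$ an integer, (4.2) gives
$$R_p\gtrsim n^{-\frac N{2N+1}},\qquad R_p\gtrsim\min\big\{1,\zeta^{\frac N{(m+1)N+1}}\big\}.$$
In family (b), take $a_0=h^\sigma$. Then (4.3) holds if $h^{2\sigma+1}\le1/n$ or $h^{2m\sigma+2m-1}\le\eta$. Since $a_0h^{1/p}=h^{N'}$,
$$R_p\gtrsim n^{-\frac{N'}{2\sigma+1}},\qquad R_p\gtrsim\min\big\{1,\eta^{\frac{N'}{2m\sigma+2m-1}}\big\}.$$
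In family (b) with $h=1$, (4.3) holds if $a_0^{2m}\le\eta$. This gives $R_p\gtrsim\min\{1,\eta^{1/(2m)}\}$ and completes the proof under (U).

Condition (U) was used only to count jumps. For general $\Gamma$, use family (b) with $h=1$, and take $T_0=K$ in Step 3. There are then only $K$ cells, so property 1 is automatic. The proof of property 2 is unchanged, and (4.3) holds for $a_0=\min\{1,\sqrt\eta\}$. □

To compare with the rates for a known bias, put
$$\kappa=\min\Big\{\frac{N+1}{2N+1},\ \frac{2m-1-(2m\sigma+2m-1)\alpha/N'}{2m-2}\Big\}.$$
Comparing the terms of (1.2) shows that $\Phi\lesssim n^{-\alpha}$ exactly when $K\lesssim n^\kappa$. For the class $\mathcal F$, Theorems 3.4, 3.5 and 4.1 give the following conclusions.

(i) If (U) holds and $r>p/(2N+1)$, then $R_p(n,K)\sim\min\{1,\Phi\}$. The known-bias rate $n^{-N/(2N+1)}$ is attainable if and only if $K=O(n^\kappa)$.

(ii) If (U) holds and $r\le p/(2N+1)$, then $\kappa=\sigma/(2\sigma+1)$. For $K=O(n^\kappa)$, the rate of [5] is attainable up to a power of $\ln n$. For $K\ge n^{\kappa+\varepsilon}$, the risk has the exact order $\min\{1,\Phi\}$, which is larger by a power of $n$.

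(iii) For every $\Gamma$ with $m\ge2$ elements, $R_p(n,K)\to0$ if and only if $K=o(n^{(2m-1)/(2m-2)})$. The same holds for the class $\mathcal G_K^*$ with unknown values, since it contains $\mathcal G_K$ whenever $\Gamma\subset[g_1,g_2]$.

We have not determined the exact logarithmic factor in Case B, or the exact rate when (U) fails. The estimator (3.6) uses $K$ and the class parameters, and we make no claim about its computational cost.
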